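# Transfer Learning for Contextual Bandits with a Smooth Treatment Effect: Product Rates and the Value of Historical Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-armed nonparametric contextual bandits with source data under covariate shift, when the reward functions are rough but their difference may be smooth. We determine the minimax regret, up to logarithmic factors, for observational logs that explore both arms. Under a crossing condition on the treatment effect, we also determine it for logs that contain only the control arm.

Both rates have regimes governed by a product of the source and target sample sizes, in which using the two samples together is polynomially better than using either alone. In particular, a log with exploration coefficient zero can lower the regret exponent. One policy attains both rates without knowing the margin parameter, the transfer exponent or the logging policy.

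## 1 Introduction

A hospital that allocates a new treatment adaptively usually has records from other populations. Those records were not randomized, and often nobody in them received the new treatment. How much can they reduce regret?

Cai, Cai and Li (2024) answered this question for $\beta$-Hölder rewards with $\beta\le1$. Given $n_P$ source records and $n_Q$ target rounds, the minimax regret is of order
$$
n_Q\Big(n_Q+(\kappa n_P)^{\frac{d+2\beta}{d+2\beta+\gamma}}\Big)^{-\frac{\beta(1+\alpha)}{d+2\beta}}, \tag{1}
$$
where $\alpha$ is the margin parameter, $\gamma$ the transfer exponent and $\kappa$ the exploration coefficient. This formula has three consequences. The better of the two samples determines the rate. A source record is never worth more than a target round. A log that omits an arm is worthless.

Decisions depend only on the difference between the rewards, and in causal inference this treatment effect is commonly modeled as smoother than the rewards themselves. We give it its own smoothness $\nu\ge\beta$ and solve the resulting minimax problem. All three consequences of (1) can then fail.

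The reason is that a learner can afford to randomize only near the decision boundary. Elsewhere it sees a single arm, whose reward is obscured by the rough baseline. A nearby source record with the opposite arm cancels that baseline. Two observations that are uninformative separately thus give a measurement of the treatment effect, at no cost in regret.

### 1.1 Main contribution

For logs that explore both arms, Theorems 1 and 2 give the minimax regret jointly in $n_P$, $n_Q$ and $\kappa$. The result reduces to (1) when $\nu=\beta$. In general it has four regimes, one of which depends on the sample sizes through $\kappa n_Pn_Q$.

For logs of controls only, Theorems 3 and 4 give the minimax regret when the treatment effect crosses zero with nonvanishing slope. For example, if $d=\beta=\alpha=\gamma=1$ and $\nu=2$, the rate up to logarithms is
$$
\begin{cases}
n_Q^{1/3}, & n_P\le n_Q,\\
n_Q^{2/3}\,n_P^{-1/3}, & n_Q\le n_P\le n_Q^{7/5},\\
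n_Q^{1/5}, & n_P\ge n_Q^{7/5}.
\end{cases} \tag{2}
$$

The main difficulty in the lower bounds is to hide the treatment effect from each sample separately, although the target arms are chosen adaptively and the source must cover every ball. We do this by randomly thinning the smaller sample, and by revealing the nuisance parameters in a way that depends on the positions of the observations.

### 1.2 Related works

**Contextual bandits.** Minimax rates for $\beta\le1$ are due to Rigollet and Zeevi (2010) and Perchet and Rigollet (2013). Hu, Kallus and Mao (2022) treat higher smoothness when every reward is smooth and the decision regions are regular. Greenewald et al. (2017), Krishnamurthy, Wu and Syrgkanis (2018) and Carranza, Krishnamurthy and Athey (2023) remove a complicated baseline by randomization, without source data. We use their device. We also use the multilevel data selection of Auer (2002), whose tolerance of misspecification was exploited by Takemura et al. (2021).

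**Transfer learning.** The transfer exponent comes from Kpotufe and Martinet (2021). It was brought to bandits by Suk and Kpotufe (2021) and by Cai, Cai and Li (2024), which is the closest work to ours. Recent results on offline data cover linear bandits (Chandak, Kitamura and Tan, 2026) and bandits without covariates (Prevost et al., 2026). Multiplicative rates also occur in regression under covariate shift (Zamolodtchikov, 2026), where they come from the shapes of the two covariate distributions. Our product regimes occur even when $\gamma=0$.

**Treatment effects.** Historical controls have long been studied in clinical trials (Pocock, 1976). For offline estimation, Gao and Han (2020) showed that keeping only close treated–control pairs is nearly optimal when $\beta\le\nu\le1$. At $\gamma=0$ and $\kappa\asymp1$, our source-only accuracy $\delta_P\vee\delta_{PP}$ below is their rate. Kennedy et al. (2024) and Hou and Li (2026) give further offline theory. Correlating perturbations of the design and of the regression function is an idea from Robins et al. (2009).

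### 1.3 Organization

Section 2 states the model. Section 3 presents the policy and the rate for exploratory logs, and Section 4 treats historical controls. Section 5 lists open questions. The proofs are in the appendices.

### 1.4 Notation

Let $\mathcal X=[0,1]^d$. Distances and balls $B(x,u)$ refer to the supremum norm $\|\cdot\|$, and $\mathsf{Leb}$ is Lebesgue measure on $\mathcal X$. Dyadic cubes of a given side are taken to partition $\mathcal X$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n_P$, $n_Q$ or $\kappa$. We set $n=n_P+n_Q+2$.

## 2 Problem formulation

### 2.1 Transfer learning with two arms

The arms are $0$ (control) and $1$ (treatment). The target vectors $(X_t,Y_t^{(0)},Y_t^{(1)})\in\mathcal X\times[0,1]^2$ are i.i.d., with $X_t\sim Q_X$ and $\mathbb E[Y_t^{(k)}\mid X_t]=f_k(X_t)$. In round $t$ the learner sees $X_t$, pulls $\pi_t$ and observes $Y_t=Y_t^{(\pi_t)}$.

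Write $\tau=f_1-f_0$ and $\pi^\star(x)=\mathbf 1\{\tau(x)>0\}$. The regret over $n_Q\ge1$ rounds is
$$
R_{n_Q}(\pi)=\sum_{t=1}^{n_Q}|\tau(X_t)|\,\mathbf 1\{\pi_t\ne\pi^\star(X_t)\}.
$$

Before round 1 the learner receives $n_P\ge0$ i.i.d. records $(X_i^P,\pi_i^P,Y_i^P)$, independent of the target. They satisfy $X_i^P\sim P_X$, $\pi_i^P\sim\mu(\cdot\mid X_i^P)$, $Y_i^P\in[0,1]$ and
$$
\mathbb E[Y_i^P\mid X_i^P,\pi_i^P]=f_{\pi_i^P}(X_i^P).
$$
None of $P_X$, $Q_X$ and $\mu$ is known or assumed smooth.

### 2.2 Assumptions

Fix $0<\beta\le1$, $\nu\ge\beta$, $\gamma\ge0$ and $0\le\alpha\le1\vee\nu^{-1}$. This is the range of $\alpha$ in which the optimal arm can vary over the cube (Gur, Momeni and Wager, 2022). Let $m$ be the largest integer strictly below $\nu$.

**Assumption 1 (Smoothness).** Both $f_0$ and $f_1$ are $\beta$-Hölder with constant $L$. The effect $\tau$ is $m$ times continuously differentiable, and its partial derivatives of order $m$ are $(\nu-m)$-Hölder with constant $L$.

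**Assumption 2 (Margin).** $Q_X(0<|\tau|\le u)\le C_\alpha u^\alpha$ for all $u>0$.

**Assumption 3 (Coverage).** $Q_X\ge q\,\mathsf{Leb}$, and $P_X(B(x,u))\ge c_\gamma u^{d+\gamma}$ for all $x\in\mathcal X$ and $u\in(0,1]$.

The second condition follows from the usual transfer exponent condition $P_X(B(x,u))\gtrsim u^\gamma Q_X(B(x,u))$. The two are equivalent when $Q_X$ also has a bounded density.

For $\kappa\in[0,1]$, let $\Pi_{\rm ex}(\kappa)$ be the class of problems that satisfy Assumptions 1–3 and have $\mu(k\mid x)\ge\kappa/2$ for all $k$ and $x$.

## 3 Minimax rate of convergence

### 3.1 Algorithm

The policy regresses on *pseudo-observations* $(x,Z)$, where $Z\in[-1,1]$ has mean close to $\tau(x)$. They come from source–source pairs, source–target pairs and randomized rounds.

Let $\lambda=\lceil\log_2n\rceil$. For each level $j=1,\dots,\lambda$, put
$$
\delta_j=2^{-j-1},\qquad \varepsilon_j=\delta_j/\lambda^3 .
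$$
Let $h_j$ and $r_j$ be the largest powers of $2$ with $h_j^\nu\le\varepsilon_j$ and $r_j^\beta\le\varepsilon_j/\lambda$. Then $r_j\le2h_j/\lambda$. The *bins* and *tiles* of level $j$ are the dyadic cubes of sides $h_j$ and $r_j$, respectively.

For a bin $B$ with center $z_B$, let $B^+$ be the set of points of $\mathcal X$ within distance $h_j$ of $B$. Let $\phi_B(x)$ be the vector of monomials of degree at most $m$ in $(x-z_B)/h_j$. The bin stores a matrix $V_B$, initially the identity, and a vector $b_B$, initially zero. Its *width* at $x$ is
$$
w_B(x)=\big(\phi_B(x)^\top V_B^{-1}\phi_B(x)\big)^{1/2}.
$$
For $x\in B$, put $\widehat\tau_j(x)=\phi_B(x)^\top V_B^{-1}b_B$. We say that level $j$ *certifies* $x\in B$ if $w_B(x)\le\lambda\varepsilon_j$.

**Procedure 1 (Offering $(x,Z)$ to level $j$).** Every bin $B$ of level $j$ with $x\in B^+$ and $w_B(x)>\varepsilon_j$ accepts the offer. It adds $\phi_B(x)\phi_B(x)^\top$ to $V_B$ and $Z\phi_B(x)$ to $b_B$.

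**Algorithm 1 (Match or randomize).** The inputs are $\beta$, $\nu$, $n_Q$ and the source data. Records are always selected in index order.

1. Form $2\lambda$ disjoint folds of $\lfloor n_P/(2\lambda)\rfloor$ records. Give each level a *pairing fold* and a *reserve fold*.
2. In each tile of each level, form as many disjoint pairs as possible from the pairing fold, each consisting of a treated record $i$ and a control record $i'$. Offer $(X_i^P,\,Y_i^P-Y_{i'}^P)$ to that level.
3. In round $t$, observe $X_t$ and do one of the following.
   - **Match.** If some level $j$ certifies $X_t$ and $|\widehat\tau_j(X_t)|>\delta_j$, take the first such level and pull $\pi_t=\mathbf 1\{\widehat\tau_j(X_t)>0\}$. Then, at every level, look for an unused reserve record $i$ with arm $1-\pi_t$ in the tile of $X_t$. If there is one, use it and offer $\big(X_t,(2\pi_t-1)(Y_t-Y_i^P)\big)$ to that level.
   - **Randomize.** Otherwise draw $\pi_t$ by a fair coin, and offer $\big(X_t,(2\pi_t-1)(2Y_t-1)\big)$ to every level.

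### 3.2 Minimax rate of convergence

To an accuracy $\delta\in(0,1]$ we associate two lengths,
$$
h=\delta^{1/\nu},\qquad r=\delta^{1/\beta}.
$$
Learning $\tau$ to accuracy $\delta$ takes about $\delta^{-2}$ pseudo-observations in each cube of side $h$. The two members of a pair must lie within distance $r$. The supplies from affordable randomization and from matching turn out to be
$$
I_Q(\delta)=n_Qh^{d-1}(h\wedge\delta^\alpha),\qquad
I_{\rm ex}(\delta)=\kappa n_Ph^{d+\gamma}\big\{1\wedge(n_Ph^\gamma+n_Q)r^d\big\}.
$$
Let $\delta_{\rm ex}\in(0,1]$ be the unique solution of $\delta^2\{I_Q(\delta)+I_{\rm ex}(\delta)\}=1$. Explicitly,
$$
\delta_{\rm ex}\asymp\delta_Q\wedge\big\{\delta_P\vee(\delta_{PP}\wedge\delta_{PQ})\big\}, \tag{3}
$$
where
$$
\begin{aligned}
\delta_Q&=n_Q^{-\frac{\nu}{2\nu+d+(\alpha\nu-1)_+}}, &
\delta_P&=(\kappa n_P)^{-\frac{\nu}{2\nu+d+\gamma}},\\
\delta_{PP}&=(\kappa n_P^2)^{-\frac1{2+(d+2\gamma)/\nu+d/\beta}}, &
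\delta_{PQ}&=(\kappa n_Pn_Q)^{-\frac1{2+(d+\gamma)/\nu+d/\beta}} .
\end{aligned}
$$

**Theorem 1 (Upper bound).** Algorithm 1 satisfies
$$
\sup_{\Pi_{\rm ex}(\kappa)}\mathbb E[R_{n_Q}(\pi)]\le Cn_Q\,\delta_{\rm ex}^{1+\alpha}\log^Cn .
$$

In both lower bounds of this paper, $L>0$ is arbitrary. The constant $C_\alpha$ is taken sufficiently large, and $q$, $c_\gamma$ and the constant $c_0$ of Section 4 sufficiently small, independently of $n_P$, $n_Q$ and $\kappa$.

**Theorem 2 (Lower bound).** Fix $\bar\kappa\in[1/2,1)$. For all $n_P\ge0$, $n_Q\ge1$ and $\kappa\in[0,\bar\kappa]$,
$$
\inf_\pi\sup_{\Pi_{\rm ex}(\kappa)}\mathbb E[R_{n_Q}(\pi)]\ge c\,n_Q\,\delta_{\rm ex}^{1+\alpha}.
$$
If $\alpha\nu\le1$ or $\alpha=1$, this remains true when $Q_X$ is required to have a density bounded by a constant.

The theorems have the following consequences.

- **The known rate is a special case.** If $\nu=\beta$, then $r=h$ and (3) becomes $\delta_Q\wedge\delta_P$. This gives (1).
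- **The two samples can multiply.** Take $d=\alpha=1$, $\beta=1/3$, $\nu=2$, $\gamma=0$, $\kappa=1/2$ and $n_P=n_Q^{11/12}$. Every policy that ignores the source has worst-case regret $\gtrsim n_Q^{1/3}$. So does every fixed rule computed from the source, by Theorem 2 applied with horizon one. Algorithm 1 has regret $n_Q^{10/33}$ up to logarithms.
- **A source record can be worth more than a target round.** Take $d=\alpha=\beta=1$, $\nu=2$, $\gamma=0$ and $\kappa=1/2$. The exponent improves as soon as $n_P$ is polynomially larger than $n_Q^{5/6}$.
- **The endpoint $\kappa=1$ is different.** There the log is a randomized trial with known assignment probabilities, so matching is unnecessary. This is why Theorem 2 fixes $\bar\kappa<1$.

## 4 Historical controls

### 4.1 The crossing condition

Now let $\mu(0\mid x)\equiv1$, so that the source contains no treated record. The proof of Theorem 2 at $\kappa=0$ uses such logs, and therefore shows that they do not help in general. In those hard problems the treatment is never clearly better, so the learner has no treated rounds that are known to be free of regret. The next condition excludes this situation.

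**Assumption 4 (Crossing).** There is $c_0>0$ with the following property. Whenever $|\tau(x)|\le c_0$ and $0<u\le c_0$, some $x'\in\mathcal X\cap B(x,u)$ satisfies $\tau(x')\ge\tau(x)+c_0u$.

For example, $\tau(x)=x_1-1/2$ satisfies it. Let $\Pi_{\rm hc}$ be the class of problems that satisfy Assumptions 1–4 and have $\mu(0\mid x)\equiv1$. In this section we assume $\alpha\nu>1$. This implies $\nu>1$ and $\alpha\le1$, and it covers the standard margin $\alpha=1$ for every $\nu>1$.

### 4.2 Minimax rate of convergence

Put $\theta=\gamma/(d+\gamma)$ and $y=n_Qr^d$, and define
$$
I_{\rm hc}(\delta)=h^d\min\big\{n_Q,\ n_Ph^\gamma,\ n_P^{1-\theta}(y\wedge y^\theta)\big\}.
$$
Let $\delta_{\rm hc}\in(0,1]$ solve $\delta^2\{I_Q(\delta)+I_{\rm hc}(\delta)\}=1$. Explicitly,
$$
\delta_{\rm hc}\asymp\delta_Q\wedge\max\Big\{
n_Q^{-\frac\nu{2\nu+d}},\
n_P^{-\frac\nu{2\nu+d+\gamma}},\
(n_P^{1-\theta}n_Q)^{-\frac1{2+d/\nu+d/\beta}},\
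(n_P^{1-\theta}n_Q^\theta)^{-\frac1{2+d/\nu+\theta d/\beta}}\Big\}. \tag{4}
$$

**Theorem 3 (Upper bound).** If $\alpha\nu>1$, Algorithm 1 satisfies
$$
\sup_{\Pi_{\rm hc}}\mathbb E[R_{n_Q}(\pi)]\le Cn_Q\,\delta_{\rm hc}^{1+\alpha}\log^Cn .
$$

**Theorem 4 (Lower bound).** If $\alpha\nu>1$, then for all $n_P\ge0$ and $n_Q\ge1$,
$$
\inf_\pi\sup_{\Pi_{\rm hc}}\mathbb E[R_{n_Q}(\pi)]\ge c\,n_Q\,\delta_{\rm hc}^{1+\alpha}.
$$
If $\alpha=1$, this remains true when $Q_X$ is required to have a density bounded by a constant.

At $n_P=0$ the accuracy is still $\delta_Q$. The improvement is therefore due to the controls, and not to Assumption 4 alone. With enough controls the regret falls to $n_Q^{1-(1+\alpha)\nu/(2\nu+d)}$, the rate that Hu, Kallus and Mao (2022) attain when both rewards are $\nu$-smooth. Example (2) is a special case of (4).

To interpret $I_{\rm hc}$, let
$$
\rho_0=\big\{(1\vee y)/n_P\big\}^{1/(d+\gamma)},
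$$
with $\rho_0=\infty$ if $n_P=0$. Comparing the three terms in the minimum gives
$$
I_{\rm hc}(\delta)=\begin{cases}
n_Qh^d, & \rho_0\le r,\\
(h/\rho_0)^d\,y, & r<\rho_0<h,\\
n_Ph^{d+\gamma}, & \rho_0\ge h,\ y\ge1 .
\end{cases} \tag{5}
$$
In the remaining case, $I_{\rm hc}(\delta)\le n_Ph^{d+\gamma}\le1$. In the middle case, the least favorable source concentrates on a grid of spacing $\rho_0$, and each grid point can be matched with only about $y$ target rounds. Covariate shift thus acts at a third length, between $r$ and $h$.

## 5 Discussion

When the treatment effect is smoother than the rewards, the value of source data is the number of opposite-arm matches they allow, including matches with future target rounds. Theorems 1–4 show that no other use of the data improves the worst-case regret by more than logarithmic factors.

Several questions remain open. We have treated two arms, left a logarithmic gap, and assumed that $\beta$ and $\nu$ are known. Baselines with $\beta>1$ would require cancellation among more than two observations. We also do not know the rate under Assumption 4 for arbitrary deterministic logs, whose switching boundaries carry information of their own.

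## Appendix A. Proof of Theorems 1 and 3

Let $(I_S,\delta_*)$ denote $(I_{\rm ex},\delta_{\rm ex})$ or $(I_{\rm hc},\delta_{\rm hc})$, as appropriate, and let $I=I_Q+I_S$. Since $I\le n$, we have $\delta_*\ge n^{-1/2}$. Hence we may assume that $n$ exceeds a large constant.

We may also discard events of probability $O(n^Ce^{-\lambda^2})$, which we call *negligible*. There are at most $n^C$ bins over all levels. Define
$$
G_j=\{x:2\delta_j<|\tau(x)|\le4\delta_j\},\qquad N_j=\lambda^2/\varepsilon_j^2 .
$$

**Lemma 1.** Each bin of level $j$ accepts fewer than $N_j$ offers. Outside a negligible event, $|\widehat\tau_j(x)-\tau(x)|\le\delta_j$ whenever level $j$ certifies $x$.

**Lemma 2.** At most $C\lambda^2h_j^{-d}(\delta_j^\alpha+h_j)$ bins of level $j$ meet $G_j$.

**Lemma 3.** There is a constant $A$ with the following property. Suppose that $\delta_j^2I_S(\delta_j)\ge\lambda^A$ and, in the case of Theorem 3, that $\delta_j\le\lambda^{-A}$. Outside a negligible event, level $j$ certifies all of $G_j$ in every round after
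$$
t_j=\Big\lfloor\frac{n_Q\lambda^A}{\delta_j^2I_S(\delta_j)}\Big\rfloor .
$$

Work outside the negligible events. By Lemma 1, only randomized rounds incur regret. If such a round has $X_t\in G_j$, then level $j$ does not certify $X_t$, so the bin containing $X_t$ accepts the offer.

Let $\mathcal R_j$ be the expected regret on $G_j$. Assumption 2 gives $\mathcal R_j\lesssim n_Q\delta_j^{1+\alpha}$. Lemmas 1 and 2 give
$$
\mathcal R_j\lesssim\delta_jN_j\lambda^2h_j^{-d}(\delta_j^\alpha+h_j)
\lesssim\lambda^C\frac{n_Q\delta_j^{1+\alpha}}{\delta_j^2I_Q(\delta_j)} . \tag{6}
$$
When Lemma 3 applies, it gives $\mathcal R_j\lesssim t_j\delta_j^{1+\alpha}$.

In Theorem 3, the levels with $\delta_j>\lambda^{-A}$ contribute at most $\lambda^C$ by (6). This is acceptable, because there $I\le2n_Q$ and $\alpha\le1$, so that $n_Q\delta_*^{1+\alpha}\gtrsim1$.

For all other levels, the three bounds combine to give
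$$
\mathcal R_j\lesssim\lambda^Cn_Q\delta_j^{1+\alpha}\min\Big\{1,\frac1{\delta_j^2I(\delta_j)}\Big\}\le\lambda^Cn_Q\delta_*^{1+\alpha}.
$$
The last inequality holds because $\delta^{1-\alpha}I(\delta)$ is nondecreasing: $I(\delta)/h^d$ is nondecreasing and $\alpha\le1+d/\nu$.

Outside $\bigcup_jG_j$ we have $|\tau|\le1/n$, which contributes $O(n_Qn^{-1-\alpha})$. Summing over the $\lambda$ levels proves both theorems. ∎

### A.1 Proof of Lemma 1

Each acceptance multiplies $\det V_B$ by more than $1+\varepsilon_j^2$. A level receives at most $n$ offers and $\phi_B$ is bounded on $B^+$, so $\log\det V_B\le C\lambda$. The number of acceptances is therefore at most $C\lambda/\varepsilon_j^2<N_j$.

Fix a bin $B$ of level $j$. Condition on the source covariates and arms, and reveal each source reward only when its record is used. In a target round, reveal $X_t$ before the coin and the rewards. Level $j$ receives at most one offer per round and never reuses a record. Thus the location and the acceptance of every offer are predictable, and
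$$
|\mathbb E[Z\mid\text{past}]-\tau(x)|\le Lr_j^\beta .
$$

Write the Taylor polynomial of $\tau$ at $z_B$ as $\vartheta^\top\phi_B$. It is within $C\varepsilon_j$ of $\tau$ on $B^+$. In particular it is bounded on $B$, so $\|\vartheta\|_2\le C$ by equivalence of norms on polynomials. The accepted offers satisfy
$$
Z_i=\vartheta^\top\phi_B(x_i)+e_i+\xi_i,
$$
where $|e_i|\le C\varepsilon_j$ and the $\xi_i$ are conditionally centered and $1$-sub-Gaussian.

For such noise and predictable regressors, Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) states that, with probability at least $1-e^{-\lambda^2}$ and at all times,
$$
\Big\|\sum_i\xi_i\phi_B(x_i)\Big\|_{V_B^{-1}}^2\le\log\det V_B+2\lambda^2 .
$$
Also, $\|\sum_ie_i\phi_B(x_i)\|_{V_B^{-1}}\le(\sum_ie_i^2)^{1/2}\le C\varepsilon_j\sqrt{N_j}=C\lambda$. By the Cauchy–Schwarz inequality, a certified $x\in B$ satisfies
$$
|\widehat\tau_j(x)-\tau(x)|\le w_B(x)(C\lambda+\|\vartheta\|_2)+C\varepsilon_j\le C\lambda^2\varepsilon_j\le\delta_j .
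$$
A union bound over the bins finishes the proof. ∎

### A.2 Proof of Lemma 2

Let $B$ meet $G_j$, and put $a=\sup_B|\tau|>2\delta_j$. On $B$, the function $\tau$ is within $C\delta_j/\lambda^3$ of a polynomial of degree at most $m$. That polynomial has gradient at most $Ca/h_j$. Hence $\tau$ oscillates by at most $a/16$ on each subcube of side $ch_j$, for a small constant $c$. In particular, $|\tau|\ge15a/16$ on some open subcube $U'$ of that side.

If $a\le64\delta_j$, then $U'\subset\{0<|\tau|\le64\delta_j\}$. Assumptions 2 and 3 give
$$
\mathsf{Leb}(0<|\tau|\le u)\lesssim u^\alpha , \tag{7}
$$
so there are $O(\delta_j^\alpha h_j^{-d})$ bins of this kind.

The remaining bins fall into $O(\lambda)$ classes according to the power of two $v$ with $v<a\le2v$. Fix one class, with $N$ bins.

*Reduction to lines.* Since $B$ meets $G_j$, it also contains an open subcube $U$ of side $ch_j$ on which $|\tau|\le a/8\le v/4$. Let $F$ be $|\tau|$ truncated to $[v/4,v/2]$. Then $F=v/4$ on $U$ and $F=v/2$ on $U'$.

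Move each point of $U$ to its translate in $U'$, one coordinate at a time. On at least one of the $d$ legs, $F$ changes by $v/(4d)$ or more. So in some coordinate direction, the lines on which $F$ changes by this much inside $B$ have $(d-1)$-dimensional measure $\gtrsim h_j^{d-1}$.

For a coordinate line $\ell$, let $N(\ell)$ count the open dyadic intervals of length $h_j$ on which $F$ changes by at least $v/(4d)$. Integrating over lines and summing over directions gives
$$
Nh_j^{d-1}\lesssim\int N(\ell)\,d\ell . \tag{8}
$$

*Counting on one line.* Let $g$ be the restriction of $\tau$ to $\ell$. Repeated use of Rolle's theorem shows that
$$
g=u\text{ at }m+1\text{ distinct points of an interval }J\quad\Longrightarrow\quad\sup_J|g-u|\le L|J|^\nu . \tag{9}
$$
On each counted interval, $g$ takes two values $u,u'$ that are consecutive multiples of $v/(8d)$ and have absolute values in $[v/4,v/2]$. There are $O(1)$ possible pairs $(u,u')$. Fix one, and split its intervals into consecutive groups of $m+1$, leaving at most $m$ over.

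Let $J$ be the closed hull of a group. By (9), $v/(8d)\le L|J|^\nu$, and therefore
$$
\sup_J|g|\le C_1|J|^\nu,\qquad C_1=(4d+1)L . \tag{10}
$$
Choose $x_0\in J$ with $g(x_0)=u$. By compactness there is a shortest closed interval $J'\subset J$ that contains $x_0$ and satisfies (10). Since $|u|\ge v/4$, we have $|J'|\gtrsim\delta_j^{1/\nu}$.

The interior of $J'$ contains at most $m$ zeros of $g$. Otherwise the hull of $x_0$ and $m+1$ such zeros would be shorter than $J'$, and would satisfy (10) by (9). Thus $0<|g|\le C_1|J'|^\nu$ almost everywhere on $J'$.

The intervals $J'$ from different groups have disjoint interiors. Sorting them by length gives
$$
N(\ell)\lesssim1+\sum_ss^{-1}\,\mathsf{Leb}_1(0<|g|\le C_1s^\nu),
$$
where $s$ runs over the powers of two in $[c\delta_j^{1/\nu},1]$. By (7), (8) and Fubini's theorem,
$$
N\lesssim h_j^{1-d}\Big(1+\sum_ss^{\alpha\nu-1}\Big)
\lesssim\lambda h_j^{1-d}\big(1+\delta_j^{\alpha-1/\nu}\big)
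\le\lambda h_j^{-d}(h_j+\delta_j^\alpha).
$$
Summing over the classes proves the lemma. ∎

### A.3 Proof of Lemma 3

Let $\psi(u,v)=\min\{u,v,uv\}$. This function is nondecreasing and concave in each argument. We first bound the number of matches.

**Lemma 4.** Let $U_T$ and $V_T$, for finitely many indices $T$, count sample points in fixed sets. Suppose that all counts come from one i.i.d. sample, or that the $U_T$ and the $V_T$ come from two independent i.i.d. samples. Suppose also that the sets used for the same sample are disjoint. Put $\Psi=\sum_T\psi(\mathbb EU_T,\mathbb EV_T)$. Then $\sum_T(U_T\wedge V_T)\ge c\Psi$ with probability at least $1-3e^{-c\Psi}$.

*Proof.* For independent Poisson variables $U,V$ with means $u,v$, we have $\mathbb Ee^{-U\wedge V}\le e^{-c\psi(u,v)}$. Indeed, if $u\wedge v\ge4$, the left side is at most $2e^{-(1-1/e)(u\wedge v)}$. Otherwise it is at most $1-(1-e^{-1})(1-e^{-u})(1-e^{-v})$, while $\psi(u,v)\le4(1\wedge u)(1\wedge v)$.

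A sample of size $N\ge\Psi$ can be coupled to contain a sample of size $\mathrm{Poisson}(N/2)$, except with probability $e^{-cN}$. The Poissonized counts are independent. Applying Markov's inequality to $\exp(-\sum_TU_T\wedge V_T)$ finishes the proof. ∎

*A criterion for certification.* By equivalence of norms, there is a power of two $M_0=M_0(d,m)$ with the following property. If a cube $S$ is divided into $M_0^d$ equal subcubes and a point $x_i$ is chosen in each, then $\sup_S|p|\le2\max_i|p(x_i)|$ for every polynomial $p$ of degree at most $m$.

Let $S\subset B^+$ be a dyadic cube of side $\asymp h_j$, and suppose that each of its subcubes contains the locations of at least $N_j$ offers. By Lemma 1, $B$ has rejected an offer in each subcube. Widths never increase, so each subcube contains a point with $w_B(x_i)\le\varepsilon_j$. Now
$$
w_B(x)=\sup\big\{|\vartheta^\top\phi_B(x)|:\vartheta^\top V_B\vartheta\le1\big\},
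$$
and $\sup_B|p|\le C\sup_S|p|$ for these polynomials. Hence $w_B\le C\varepsilon_j\le\lambda\varepsilon_j$ on $B$, and all of $B$ is certified from then on.

*Counting offers.* Fix a subcube $S'$ of $S$. Its side is $s\asymp h_j$, so it is a union of tiles. In a tile $T$, step 2 of the algorithm makes as many offers as the smaller of the two arm counts in the pairing fold.

For step 3, fix an arm $k_T$. Let $V_T$ count the rounds $t\le t_j$ with $X_t\in T$ and $\pi^\star(X_t)=k_T$. Let $U_T$ count the reserve records in $T$ with arm $1-k_T$. On the event of Lemma 1, step 3 makes at least $U_T\wedge V_T$ offers in $T$ by time $t_j$. To see this, note that each of those $V_T$ rounds either randomizes or pulls $k_T$. So each produces an offer, unless all $U_T$ records have been used already.

None of these counts depends on the policy, so Lemma 4 applies to both steps. Let $\Psi_2$ and $\Psi_3$ be the corresponding sums over $T\subset S'$.

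Write $I_S(\delta;t)$ for $I_S(\delta)$ with $n_Q$ replaced by $t$. Concavity in $t$ gives
$$
I_S(\delta_j;t_j)\ge\tfrac12\lambda^A\delta_j^{-2}.
$$
The factor $1/2$ accounts for rounding. In Theorem 1 this uses $n_Ph^\gamma\ge I_{\rm ex}(\delta_j)\ge1$, and in Theorem 3 it uses $I_{\rm hc}(\delta;t)\le t$. Moreover $n_P\ge\lambda^A$, so the fold size $N$ is at least $n_P/(4\lambda)$.

It now suffices to find, for each bin meeting $G_j$, a cube $S$ whose subcubes all satisfy
$$
\Psi_2+\Psi_3\ge\lambda^{-C}I_S(\delta_j;t_j), \tag{11}
$$
with $C$ independent of $A$. For large $A$, Lemma 4 then supplies $N_j=\lambda^8\delta_j^{-2}$ offers in every subcube, outside a negligible event. Below, $p_T=P_X(T)$ and $y_j=t_jr_j^d$.

*Exploratory logs.* Take $S=B$, and choose $k_T$ so that $Q_X(T\cap\{\pi^\star=k_T\})\ge qr_j^d/2$. In $T$, each arm has source mass at least $\kappa p_T/2$, and one arm has mass at least $p_T/2$. So the contribution of $T$ to $\Psi_2+\Psi_3$ is at least a constant times
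$$
\psi(\kappa Np_T,Np_T)+\psi(\kappa Np_T,y_j)\gtrsim\kappa Np_T\{1\wedge(Np_T+y_j)\}.
$$
Here we use the first term if $y_j\le Np_T$ and the second otherwise.

We have $P_X(S')\gtrsim s^{d+\gamma}$. Tiles with at least half the average mass carry at least half of $P_X(S')$, and they satisfy $p_T\gtrsim s^\gamma r_j^d$. Therefore
$$
\Psi_2+\Psi_3\gtrsim\kappa Ns^{d+\gamma}\big\{1\wedge(Ns^\gamma+t_j)r_j^d\big\},
$$
which proves (11).

*Historical controls.* Take $x\in B\cap G_j$. Since $\nu>1$ and $\delta_j\le\lambda^{-A}$, we have $16\delta_j\le c_0h_j$ for large $A$. Assumption 4 with $u=h_j/2$ then gives a point $x'$ within $h_j/2$ of $x$ with $\tau(x')\ge c_0h_j/4$.

The Taylor polynomials of $\tau$ are uniformly bounded on $\mathcal X$, so $\tau$ is $C$-Lipschitz. Thus $\tau>0$ on a dyadic cube $S\subset B^+$ of side $\asymp h_j$ containing $x'$. Take $k_T=1$ there.

The function $\psi(\cdot,v)$ is subadditive. Grouping the tiles into dyadic cubes of any side $\rho'\in[r_j,s]$ therefore gives
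$$
\Psi_3\gtrsim(s/\rho')^d\,\psi\big(N\rho'^{\,d+\gamma},y_j\big).
$$
Evaluate $h$, $r$, $y$ and $\rho_0$ at accuracy $\delta_j$ and horizon $t_j$, and let $\rho$ be the point of $[r,h]$ nearest to $\rho_0$. Since $I_{\rm hc}(\delta_j;t_j)>1$, formula (5) gives
$$
I_{\rm hc}(\delta_j;t_j)=(h/\rho)^d\,\psi(n_P\rho^{d+\gamma},y).
$$
Taking $\rho'$ to be the largest power of two not exceeding $\rho\wedge s$ proves (11). ∎

## Appendix B. Proof of Theorems 2 and 4

Keep the notation $I$ and $\delta_*$ of Appendix A. For a small constant $c_*$, choose $\delta\in[2^{-\nu}c_*\delta_*,\,c_*\delta_*]$ such that $h=\delta^{1/\nu}$ is a power of two. Since $I$ is nondecreasing,
$$
\delta^2\{1+I(\delta)\}\le2c_*^2 . \tag{12}
$$
Put $\eta=1-\bar\kappa$ for Theorem 2 and $\eta=1/2$ for Theorem 4.

### Step 1: constructing the hypotheses

**Treatment effects.** Choose a function $\tau^0$ and centers $z_1,\dots,z_M\in h\mathbb Z^d$ as follows.

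- For Theorem 2 with $\alpha\nu\le1$, let $\tau^0=0$, and take $M=\lceil\delta^\alpha(4h)^{-d}\rceil$ centers in $(0,1/2)^d$.
- For Theorem 2 with $\alpha\nu>1$, let $\tau^0(x)=-x_1$, and take all centers in $\{0\}\times(0,1)^{d-1}$.
- For Theorem 4, let $\tau^0(x)=x_1-1/2$, and take all centers in $\{1/2\}\times(0,1)^{d-1}$.

In every case,
$$
MI_Q(\delta)\asymp n_Q\delta^\alpha . \tag{13}
$$
The cells $H_l=(z_l+[-h/2,h/2)^d)\cap\mathcal X$ are disjoint. They have total volume at most $1/4$ and avoid the slab $\{x_1>3/4\}$.

Let $\varphi_l(x)=(1-4\|x-z_l\|_2^2/h^2)_+^\nu$. For $\omega\in\{\pm1\}^M$ and a small constant $c_1$, put
$$
\tau_\omega=c_1\Big(\tau^0+\delta\sum_l\omega_l\varphi_l\Big).
$$
The *core* of $H_l$ is its subset where $\varphi_l\ge1/2$ and $|\tau^0|\le\delta/4$. The *strip* of $H_l$ is its subset where $|\tau^0|\le2\delta$. On the core, $\tau_\omega$ has sign $\omega_l$ and $|\tau_\omega|\ge c_1\delta/4$. In $H_l$ outside the strip, $\tau_\omega$ has the sign of $\tau^0$ and $|\tau_\omega|\ge c_1\delta$.

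**Initial positions.** With probability $\delta^\alpha/2$, a target round is a *core round* and its position is uniform on the union of the cores. Otherwise it is a *background round*, uniform on $\mathcal X$.

Let $\Gamma$ be the set of centers of the dyadic cubes of side $\rho$, where $\rho$ is specified below. With probability $\rho^\gamma/2$, a source record is a *background record*, uniform on $\mathcal X$. Otherwise it is a *grid record*, uniform on $\Gamma$.

For Theorem 4 all records have arm $0$. For Theorem 2 each record independently has arm $1$ with odds $o=\kappa/\{(2-\kappa)(1-\eta)\}\le2\kappa$.

**Thinning.** Partition each $H_l$ into a regular grid of cubic tiles of side $\bar r\in[r/3,r]$, and give each tile $T$ a sign $\sigma_T$. The table below declares some observations to be *marked*. If a marked observation starts in a tile with $\sigma_T=-1$, then with probability $\eta$ it is moved to a uniform point of the slab $\{x_1>3/4\}$. All other observations stay where they start. Thinning multiplies the density of marked observations by a factor in $[1-\eta,1+\eta]$.

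**Rewards.** Let $\Lambda_T(x)=(1-\operatorname{dist}(x,T)/\bar r)_+$ and
$$
W_l(x)=a_0+a_1\frac{2-\eta}{\eta}\sum_{T\subset H_l}\sigma_T\Lambda_T(x).
$$
Given the final position $x$ and the arm $k$, the reward is Bernoulli with mean
$$
f_k(x)=\frac12+c_1k\tau^0(x)+c_1\delta\sum_l\omega_l\varphi_l(x)\big\{k-\chi(x)W_l(x)\big\}.
$$
Thus $f_1-f_0=\tau_\omega$.

To specify the remaining choices, put
$$
\chi_1(x)=1\wedge\frac{(x_1-1/2)_+}{r},\qquad \chi_2(x)=1\wedge\frac{\operatorname{dist}(x,\Gamma)}{r}.
$$
Rows 1–2 of the table serve Theorem 2, and rows 3–7 serve Theorem 4. In rows 1–4 we take $\rho=h$. Rows 5–7 cover the case $r<\rho_0<h$, and there $\rho$ is the power of two in $(\rho_0/2,\rho_0]$. "Near $\Gamma$" means within distance $r$ of $\Gamma$. The last column is used in Step 2.

| Row | Case | $\chi$ | $(a_0,a_1)$ | Marked | Listed |
|---|---|---|---|---|---|
| 1 | $(n_Ph^\gamma+n_Q)r^d\ge1$ | $1$ | $(0,0)$ | none | treated background records |
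| 2 | $(n_Ph^\gamma+n_Q)r^d<1$ | $1$ | $(0,1)$ | treated background records | none |
| 3 | $\rho_0\le r$ | $1$ | $(0,0)$ | none | all rounds |
| 4 | $\rho_0\ge h$ | $\chi_1$ | $(1,0)$ | none | background records |
| 5 | $y\ge1$ | $\chi_1\chi_2$ | $(1,0)$ | none | background records, rounds near $\Gamma$ |
| 6 | $y<1$, $n_P\rho^\gamma\le n_Q$ | $\chi_1\chi_2$ | $(1,-1)$ | background records | rounds near $\Gamma$ |
| 7 | $y<1$, $n_P\rho^\gamma>n_Q$ | $\chi_1\chi_2$ | $(0,1)$ | background rounds | rounds near $\Gamma$ |

**Verifying the assumptions.** For each fixed $(\omega,\sigma)$, both samples are i.i.d.

- *Smoothness.* Each $\delta\varphi_l$ has bounded $\nu$-Hölder and $\beta$-Hölder norms, and the supports have disjoint interiors. The function $\chi W_l$ is bounded and $C/r$-Lipschitz, so $\delta\chi W_l$ has bounded $\beta$-Hölder norm. For small $c_1$, Assumption 1 holds and $f_k\in[1/4,3/4]$.
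- *Margin.* Core rounds have probability $\delta^\alpha/2$ and gap at least $c_1\delta/4$, so they obey Assumption 2. The background density is at most $2$. If $\tau^0=0$, then
$$
\mathsf{Leb}(0<|\tau_\omega|\le u)\lesssim Mh^d(1\wedge u/\delta)^{1/\nu}\lesssim u^\alpha .
$$
Otherwise $\nu>1$, so $\delta/h$ is small and $|\partial_1\tau_\omega|\ge c_1/2$. The measure is then $O(1\wedge u)=O(u^\alpha)$.
- *Coverage.* The target density is at least $1/4$. It is bounded above when $\alpha\nu\le1$ or $\alpha=1$, because the cores then have total volume $\asymp\delta^\alpha$. A ball of radius $u\ge\rho$ has grid mass $\gtrsim u^d$. A smaller ball has background mass $\gtrsim\rho^\gamma u^d\ge u^{d+\gamma}$.
- *Exploration, for Theorem 2.* After thinning, the odds of arm $1$ lie in $[(1-\eta)o,(1+\eta)o]\subset[\kappa/(2-\kappa),1]$. Both arms therefore have probability at least $\kappa/2$.
- *Crossing, for Theorem 4.* We have $\partial_1\tau_\omega\ge c_1/2$, and $|\tau_\omega(x)|\le c_1/8$ forces $|x_1-1/2|\le1/4$. So Assumption 4 holds with $c_0=c_1/8$.

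### Step 2: bounding the KL divergence

Draw all the signs $\omega_l$ and $\sigma_T$ independently and uniformly. We bound the Bayes regret, so we may take the policy to be deterministic.

Fix $l$. Let $\mathbb P_\pm$ be the law of the data given $\omega_l=\pm1$. Define the *safe arm* of a source record to be its logged arm, and that of a round at $x$ to be $\mathbf 1\{\tau^0(x)>0\}$. Let $D_l$ count the rounds whose final position is in $H_l$ outside the strip and in which the safe arm is not pulled. We prove that
$$
\mathsf{KL}(\mathbb P_+\|\mathbb P_-)\le C\delta^2\big\{1+I(\delta)+\mathbb E_+D_l\big\}, \tag{14}
$$
with $C$ independent of $c_*$.

**Exposed observations.** A *unit* is a background record or a target round that starts in $H_l$. Grid records can be ignored, because their reward laws do not involve $(\omega,\sigma)$. Indeed, in rows 1–4 every $\varphi_l$ vanishes on $\Gamma$, and in rows 5–7 we have $k=\chi=0$ for these records.

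Two distinct units form a *collision* if their initial tiles coincide or touch and at least one of the two is marked. A unit is *exposed* if it belongs to a collision, is a round starting in the strip, or is listed in the table. We claim that
$$
\mathbb E[\text{number of exposed units}]\lesssim1+I(\delta). \tag{15}
$$

Rounds in the strip contribute $O(I_Q)$. The other listed units contribute, up to constants,

- $\kappa n_Ph^{d+\gamma}=I_{\rm ex}$ in row 1;
- $n_Qh^d=I_{\rm hc}$ in row 3;
- $n_Ph^{d+\gamma}\le1+I_{\rm hc}$ in row 4;
- $(h/\rho)^dy\asymp I_{\rm hc}$ in rows 5–7.

Here we used (5), and in row 5 also $n_P\rho^{d+\gamma}\asymp y$.

Collisions occur only in rows 2, 6 and 7. Marked units have intensity $O(b)$, where $b=\kappa n_Ph^\gamma$ in row 2 and $b=n_P\rho^\gamma\wedge n_Q$ in rows 6–7. In each case $br^d\le1$. The initial positions are independent, so the expected number of collisions is at most a constant times
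$$
br^d\big\{(n_P\rho^\gamma+n_Q)h^d+I_Q\big\}.
$$
In row 2 this is $O(I_{\rm ex}+I_Q)$. In rows 6–7 we have $n_P\rho^{d+\gamma}\asymp1$, so it is $O((h/\rho)^dy+I_Q)$. This proves (15).

**Revealing nuisance signs.** Let $\mathcal Z$ consist of

- the types and initial positions of all observations, and their destinations should they be moved;
- the source arms;
- all signs belonging to cells other than $H_l$.

Then $\mathcal Z$ determines which units are exposed, and it is independent of the signs of $H_l$. For each tile $T\subset H_l$, reveal in addition

- $\omega_l\sigma_T$, if $T$ contains no marked unit;
- $\sigma_T$, if $T$ contains a marked unit that belongs to a collision;
- nothing, if $T$ contains a marked unit that belongs to no collision.

Call the revealed vector $\mathcal V$. Given $\mathcal Z$, the entries of $\mathcal V$, the unrevealed signs and $\omega_l$ are independent and uniform. So $(\mathcal Z,\mathcal V)$ has the same law under both hypotheses.

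We may therefore condition on $(\mathcal Z,\mathcal V)$ and add to the data the indicators of which observations were moved. Both operations can only increase the expected divergence. We apply the chain rule in the order of the observations.

An unrevealed sign $\sigma_T$ enters only the law of the single unit in $T$, since no other unit lies in $T$ or in a touching tile. It is thus still uniform when that unit is reached. Given that the unit is not moved, the sign has mean $\eta/(2-\eta)$. The choice of arm does not change this mean, since it is a function of what has been observed.

The conditional law of every moving indicator is free of $\omega_l$, and moved units have rewards free of $\omega_l$. So only the rewards of unmoved units contribute to the divergence. Each is conditionally Bernoulli with mean in $[1/4,3/4]$, and the means under the two hypotheses differ by $O(\delta)$. Each therefore contributes $O(\delta^2)$.

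Now take an unmoved, unexposed unit at $x$. Every other tile $T$ with $\Lambda_T(x)>0$ contains no marked unit, so $\omega_l\sigma_T$ has been revealed. The same holds for the unit's own tile if the unit is unmarked. If it is marked, its own tile has $\Lambda_T(x)=1$ and a sign with conditional mean $\eta/(2-\eta)$. Consequently, the conditional mean of its reward under arm $k$ depends on $\omega_l$ only through
$$
c_1\delta\varphi_l(x)\,\omega_l\Big[k-\chi(x)\big(a_0+a_1\mathbf 1\{\text{marked}\}\big)\Big].
$$

The bracket vanishes when $k$ is the safe arm:

- In rows 1 and 3, unexposed units have safe arm $0$, and $a_0=a_1=0$.
- In row 2, $\chi=1$ and the safe arm equals $\mathbf 1\{\text{marked}\}$.
- In rows 4–7, an unexposed round has safe arm $\chi(x)$, because $r\le\delta$, and its inner parenthesis equals $1$. Unexposed records occur only in rows 6–7, where both the arm and the inner parenthesis equal $0$.

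Thus only exposed units and the rounds counted by $D_l$ contribute. Together with (15), this proves (14).

### Step 3: from testing to regret

We show that the Bayes regret incurred in $H_l$ is $\gtrsim\delta I_Q(\delta)$. If $\mathbb E_+D_l\ge I_Q(\delta)$, this holds because each round counted by $D_l$ costs at least $c_1\delta$.

Otherwise, (12) and (14) give $\mathsf{KL}(\mathbb P_+\|\mathbb P_-)\le1/2$ for small $c_*$. By Pinsker's inequality, the two laws of the history before any round are then within $1/2$ in total variation.

With probability $\delta^\alpha/(2M)$, round $t$ is a core round in $H_l$. This event and the resulting position are independent of the history and of all signs. On this event the optimal arm is determined by $\omega_l$, so the policy errs with probability at least $1/4$, at a cost of at least $c_1\delta/4$. Summing over $t$ and using (13) again gives regret $\gtrsim\delta I_Q(\delta)$.

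Summing over the disjoint cells, the Bayes regret is at least a constant times
$$
M\delta I_Q(\delta)\asymp n_Q\delta^{1+\alpha}\asymp n_Q\delta_*^{1+\alpha}.
$$
Every problem in the support of the prior belongs to the required class. This proves Theorems 2 and 4. ∎
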